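# How Much of Qiana Can Qiana Quote? A Trichotomy for Self-Applicable Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiana is a first-order logic of contexts that represents formulas by terms and avoids the liar by never quoting its truth predicate. We ask which parts of its own vocabulary it could quote. This vocabulary falls into eight kinds, and we settle all 256 choices. We use the Qiana axioms without their well-formedness guards, with identity, and with at least five quotable variables.

Exactly two minimal choices are paradoxical, and exactly six maximal choices are coherent. Five of the six quote the truth predicate, and one quotes everything except the escape operator. Every coherent choice is conservative over base theories that mention neither contexts nor identity. It also has a *standard* model, in which quotations are finite trees.

For 184 choices, Zermelo set theory proves that a standard model exists. For the other 38 coherent choices, ZFC proves this and Zermelo set theory does not, because every standard model interprets a model of Zermelo set theory. This already happens when truth and substitution are the only symbols made quotable.

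## 1 Introduction

Tarski (1936) showed that a language with enough syntax cannot contain its own truth predicate. The designers of Qiana (Coumes et al. 2025) respond by making the truth predicate $\mathbb T$ unquotable. The escape operator $\mathbb Q$, the substitution function $\mathit{Sub}$ and the quoted symbols have no quoted counterparts either. The cost is visible in their running example, *Romeo and Juliet*:

> *Friar Laurence assures Juliet that everything he says is true. Romeo believes that whoever appears dead is believed dead by Juliet.*

To express these statements, we would have to place the following formulas inside contexts:

$$\forall\varphi.\ \mathit{ist}(\mathit{says}(L),\varphi)\to\mathbb T(\varphi),$$
$$\forall x.\ \mathit{appearDead}(x)\to \mathit{ist}(\mathit{believes}(J),\underline{\mathit{dead}}(\mathbb Q(x))).$$

Neither can be quoted. The first contains $\mathbb T$, and the second applies $\mathbb Q$ and $\underline{\mathit{dead}}$ to a bound variable.

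Qiana has a separate symbol for each syntactic operation, so the ban can be lifted piece by piece. We call a choice of quotable symbols a *policy*, and ask three questions:

1. **Coherence:** Which policies avoid contradiction?
2. **Standardness:** Which have a model whose quotations are finite trees, equal only when written alike?
3. **Strength:** How much mathematics is needed to construct such a model?

We show that the first two questions have the same answer. The third splits the coherent policies in two. For one group, elementary constructions suffice. For the other, we use a model of set theory with an automorphism, and we prove that Zermelo set theory cannot supply a standard model. No axiom of Qiana mentions sets or numbers. Power sets and full separation arise from the truth clauses and the finiteness of quotations.

Section 2 reviews earlier work and Section 3 fixes notations. Section 4 defines policies and states the trichotomy. Section 5 gives the paradoxes, Section 6 the models, and Section 7 the unprovability result. Section 8 returns to the example and Section 9 concludes. The two longest proofs are in the appendices.

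## 2 Related Work

Several authors keep self-applicable classical truth by withholding some syntax (Table 1).

| Work | What is withheld |
|---|---|
| Tarski (1936), Coumes et al. (2025) | Truth, inside quoted formulas |
| Gupta (1982) | Almost all structure of sentences |
| Grabmayr (2018) | A recursive coding of the quantifier |
| Holmes (2001) | Quotation as a type-preserving operation |
| This paper | Any set of Qiana's eight kinds of symbols |

*Table 1. Ways of avoiding Tarski's theorem.*

Gupta (1982) showed that a classical language with quotation names can contain its own truth predicate if its other vocabulary barely distinguishes between sentences. Appendix A uses his idea of exploiting permutations of indistinguishable sentences, together with Kripke's (1975) least fixed point. Our languages, however, can inspect all but one connective of a formula.

Grabmayr (2018, §2.4), following a suggestion of Visser, gives a Gödel numbering under which arithmetical truth is definable and only the quantifier operation fails to be recursive. A second numbering sacrifices negation and makes provability trivially representable. These anticipate our policies that omit the quantifier or negation, but they do not give a classification.

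The closest work is by Holmes (2001). He observed that in the set theory NFU truth can be definable, the liar being blocked because quotation raises types. Cantini (2020) also studies stratified truth. Proposition 5 brings Holmes's idea to Qiana, using the automorphism method known from models of NFU (Jensen 1969; Boffa 1988). We also prove a converse: the truth clauses, with no comprehension axiom, force any standard model to interpret set theory.

To our knowledge, the classification and this converse are new. The converse is an unprovability result of the kind that Friedman (1971) obtained for Borel determinacy.

## 3 Notations

We use first-order logic with identity. A theory is *coherent* if it has a model. *Definable* means definable with parameters. Interpretations between structures may use parameters, tuples and quotients, and they compose. We write $\sigma[x\mapsto a]$ for an updated assignment.

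Our metatheory is ZFC. Zermelo set theory $\mathsf Z$ consists of Extensionality, Pairing, Union, Power Set, Infinity, Foundation and full Separation.

## 4 Defining Self-Quoting Qiana

### 4.1 Policies

Fix a finite *base signature* containing the binary predicates $\mathit{ist}$ and $=$. Fix also a finite set $V$ of quotable variables with $|V|\ge5$.

**Definition 1.** The *full signature* is the least one that contains:

- the base symbols, the unary predicate $\mathbb T$, the unary function $\mathbb Q$ and the ternary function $\mathit{Sub}$;
- the functions $\underline\neg,\underline\land,\underline\forall$, of arities $1,2,2$, and a constant $\underline x$ for each $x\in V$;
- for each of its symbols $s$ other than the $\underline x$, a fresh function $\underline s$ of the same arity.

The *constructors* are $\mathbb Q$ and all underlined symbols.

Apart from the base symbols and the quoted variables $\underline x$, the symbols fall into eight *kinds*:

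$$\mathbb T,\quad \mathbb Q,\quad \mathit{Sub},\quad \underline\neg,\quad \underline\land,\quad \underline\forall,\quad \underline P,\quad \underline F .$$

The kind $\underline P$ contains the symbols $\underline p$ with $p$ a predicate. The kind $\underline F$ contains the symbols $\underline f$ with $f$ a function. Each other kind contains one symbol.

**Definition 2.** A *policy* $K$ is a set of kinds. A symbol is *quotable* if it is a base symbol or its kind is in $K$.

The original formalism corresponds to $K=\emptyset$.

### 4.2 Axioms

*Quoted terms* are generated by $\tau::=\underline x\mid\mathbb Q(y)\mid\underline f(\tau_1,\dots,\tau_n)$, with $y$ a variable and $f$ quotable. They are unquoted by

$$\underline x^{\,-}=\underline x,\qquad \mathbb Q(y)^-=y,\qquad \underline f(\tau_1,\dots,\tau_n)^-=f(\tau_1^-,\dots,\tau_n^-).$$

We abbreviate $\mathit{Sub}(t,\underline x,\mathbb Q(a))$ to $t[x:=a]$, and $\underline\neg(s\mathbin{\underline\land}\underline\neg t)$ to $s\mathbin{\underline\to}t$.

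**Definition 3.** The theory $\mathrm{Qiana}_K$ consists of the universal closures of the following formulas, for distinct $x,y\in V$.

**(Q1)** $\mathbb T(\underline p(\tau_1,\dots,\tau_n))\leftrightarrow p(\tau_1^-,\dots,\tau_n^-)$, for quotable $p$ and quoted terms $\tau_i$.

**(Q2)** $\mathbb T(s\mathbin{\underline\land}t)\leftrightarrow\mathbb T(s)\land\mathbb T(t)$.

**(Q3)** $\mathbb T(\underline\neg t)\leftrightarrow\neg\mathbb T(t)$.

**(Q4)** $\mathbb T(\underline\forall(\underline x,t))\leftrightarrow\forall a.\ \mathbb T(t[x:=a])$.

**(Q5)** The substitution equations

$$\mathit{Sub}(\underline x,\underline x,s)=s,\qquad \mathit{Sub}(\underline y,\underline x,s)=\underline y,\qquad \mathit{Sub}(\mathbb Q(a),\underline x,s)=\mathbb Q(a),$$
$$\mathit{Sub}(\underline\forall(\underline x,t),\underline x,s)=\underline\forall(\underline x,t),\qquad \mathit{Sub}(\underline\forall(\underline y,t),\underline x,s)=\underline\forall(\underline y,\mathit{Sub}(t,\underline x,s)),$$

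and, for every constructor $g$ other than $\mathbb Q$, $\underline\forall$ and the quoted variables,

$$\mathit{Sub}(g(t_1,\dots,t_n),\underline x,s)=g(\mathit{Sub}(t_1,\underline x,s),\dots,\mathit{Sub}(t_n,\underline x,s)).$$

**(Q6)** Qiana's context axioms. These close each context under conjunction elimination, commutativity and associativity of conjunction, double negation, distributivity, disjunctive syllogism and universal instantiation.

**Remark.** These axioms follow the finite axiomatization of Coumes et al. (2025, §7). We unfold their evaluation function $E$ into the schema Q1, and we drop their guard $\mathit{Term}$, so that Q2–Q6 apply to all elements. Dropping the guard makes models harder to build. It does not affect the paradoxes, which apply the axioms only to explicit quotations. It is used in Theorem 2.

### 4.3 The Trichotomy

**Definition 4.** A model is *standard* if the constructors are injective, their ranges are disjoint, and the relation "is an argument of" that they induce is well-founded. An element outside all their ranges is an *object*.

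Thus each element of a standard model is a unique finite tree of constructors over objects.

**Definition 5.** A policy is *paradoxical* if it includes

$$\{\mathbb T,\mathbb Q,\mathit{Sub}\}\qquad\text{or}\qquad\{\mathbb T,\mathbb Q,\underline\neg,\underline\land,\underline\forall,\underline P\}.$$

It is *expressive* if it includes $\{\mathbb T,\mathit{Sub}\}$ or $\{\mathbb T,\underline\neg,\underline\land,\underline\forall\}$.

A *base theory* is a set of sentences in the base symbols other than $\mathit{ist}$ and $=$. It may axiomatize an equality predicate of its own.

**Theorem 1.** *If $K$ is paradoxical, then $\mathrm{Qiana}_K$ is incoherent. Otherwise, $H\cup\mathrm{Qiana}_K$ has a standard model for every coherent base theory $H$. For non-paradoxical $K$, the theory $\mathsf Z$ proves that $\mathrm{Qiana}_K$ has a standard model if and only if $K$ is not expressive.*

There are 34 paradoxical policies, 38 other expressive ones, and 184 inexpressive ones. The six maximal coherent policies omit, respectively,

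$$\{\mathbb T\},\quad\{\mathit{Sub},\underline\neg\},\quad\{\mathit{Sub},\underline\land\},\quad\{\mathit{Sub},\underline\forall\},\quad\{\mathbb Q\},\quad\{\mathit{Sub},\underline P\}.$$

The last two of these policies are expressive.

**Corollary 1.** *If $K$ is not paradoxical, $H$ is a base theory and $\varphi$ is a sentence in the same symbols, then $H\cup\mathrm{Qiana}_K\models\varphi$ if and only if $H\models\varphi$.*

*Proof.* Apply Theorem 1 to $H\cup\{\neg\varphi\}$. ∎

## 5 The Paradoxical Policies

Fix a model of $\mathrm{Qiana}_K$. A *quotable formula* has quotable symbols, variables in $V$, and possibly parameters. Constants $\underline x$ count as parameters. Its quotation $\mu\varphi$ is obtained by underlining each symbol and replacing each parameter $d$ by $\mathbb Q(d)$.

**Lemma 1.** *For quotable $\varphi$, we have $(\mu\varphi)[x:=a]=\mu(\varphi[x\leftarrow a])$. If $\varphi$ is closed, then $\mathbb T(\mu\varphi)\leftrightarrow\varphi$.*

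*Proof.* The first claim follows from Q5 by induction on terms and formulas. The second follows from the first and Q1–Q4, by induction on the number of logical symbols. ∎

**Proposition 1.** *If $K$ is paradoxical, then $\mathrm{Qiana}_K$ is incoherent.*

*Proof.* In the two cases of Definition 5, respectively, let

$$R(x):=\neg\mathbb T(\mathit{Sub}(x,\underline x,\mathbb Q(x))),$$
$$R(x):=\neg\mathbb T\big(\underline\forall(\underline x,\ \underline{=}(\underline x,\mathbb Q(x))\mathbin{\underline\to}x)\big).$$

Then $R$ is quotable. Put $r=\mu R$. By Lemma 1, $R(r)$ is equivalent to $\neg R(r)$ in the first case, and to $\neg\forall x.(x=r\to R(x))$ in the second. Both equivalences are contradictory. ∎

These are forms of Grelling's paradox, and the second uses Tarski's device of replacing substitution by identity. Withholding identity as well would not permit quoting everything else.

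**Proposition 2.** *If $K$ omits only $\mathit{Sub}$, a contradiction follows without quoting any formula that contains identity.*

*Proof.* Put $\mathit{In}(u,t):=\mathbb T(\underline\forall(\underline x,u\mathbin{\underline\to}t))$ and

$$a\approx b:=\forall u.\ \mathit{In}(u,a)\leftrightarrow \mathit{In}(u,b).$$

This is an equivalence relation. Let $s(b)=\mu(x\approx b)$, which is a term in $b$ built from constructors. Put $R(x):=\neg\mathit{In}(s(x),x)$ and $r=\mu R$.

By Lemma 1, $\mathit{In}(s(b),r)$ holds if and only if $R(a)$ holds for all $a\approx b$. Hence for $b\approx r$,

$$\mathit{In}(s(b),b)\leftrightarrow\mathit{In}(s(b),r)\leftrightarrow\mathit{In}(s(r),r).$$

So $R$ is constant on the class of $r$. This gives $\mathit{In}(s(r),r)\leftrightarrow R(r)$, contrary to the definition of $R$. ∎

## 6 Standard Models

Shrinking $K$ only removes axioms, so it suffices to treat the six maximal policies. Unless stated otherwise, $\mathit{ist}$ is empty, which satisfies Q6.

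### 6.1 Models Made of Trees

Let $B$ be a countable model of the base theory $H$. As $H$ does not mention identity, we may duplicate elements and take $B$ infinite. Let $D$ be the set of finite trees of constructors over the objects $B$.

Fix $b_0\in B$, and let $\rho:D\to B$ fix $B$ and send everything else to $b_0$. Interpret the symbols of $H$ by first applying $\rho$ to their arguments. Then $\rho$ preserves and reflects formulas without identity, so $H$ holds in $D$.

Define $\mathit{Sub}$ by Q5 and two conventions:

- if $u$ is not a quoted variable, then $\mathit{Sub}(\underline\forall(u,t),\underline x,s)=\underline\forall(u,\mathit{Sub}(t,\underline x,s))$;
- in all remaining cases, $\mathit{Sub}$ returns its first argument.

For $\sigma\in D^V$, define

$$\mathit{val}(\underline x,\sigma)=\sigma(x),\qquad \mathit{val}(\mathbb Q(a),\sigma)=a,$$
$$\mathit{val}(\underline f(t_1,\dots,t_n),\sigma)=f(\mathit{val}(t_1,\sigma),\dots,\mathit{val}(t_n,\sigma))\quad\text{for quotable }f,$$

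and $\mathit{val}(t,\sigma)=b_0$ otherwise.

For $X\subseteq D$, define $\mathit{sat}_X(t,\sigma)$ by recursion on $t$:

- for quotable $p$, the tree $\underline p(t_1,\dots,t_n)$ is satisfied if $p$ holds of the values $\mathit{val}(t_i,\sigma)$, with $\mathbb T$ read as $X$;
- $\underline\neg$, $\underline\land$ and $\underline\forall(\underline x,\cdot)$ have their usual Tarskian clauses;
- $\underline\forall(u,\cdot)$ is a vacuous quantifier if $u$ is not a quoted variable;
- all other trees are false.

Put $\sigma_0(x)=\underline x$ and $\Gamma(X)=\{t:\mathit{sat}_X(t,\sigma_0)\}$.

**Lemma 2.** *Interpreting $\mathbb T$ as $\Gamma(X)$ gives a standard model of $H\cup\mathrm{Qiana}_K$, provided that $\mathbb T\notin K$ or $\Gamma(X)=X$.*

*Proof.* Induction on $t$ gives

$$\mathit{val}(t[x:=a],\sigma)=\mathit{val}(t,\sigma[x\mapsto a]),\qquad \mathit{sat}_X(t[x:=a],\sigma)\leftrightarrow\mathit{sat}_X(t,\sigma[x\mapsto a]).$$

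This yields Q4. Axioms Q2, Q3 and Q5 hold by definition. Since $\mathit{val}(\tau,\sigma_0)=\tau^-$, axiom Q1 holds for $p\ne\mathbb T$, and it holds for $p=\mathbb T$ when $\Gamma(X)=X$. ∎

**Proposition 3.** *If $K$ omits $\mathbb T$, then $H\cup\mathrm{Qiana}_K$ has a standard model.*

*Proof.* Apply Lemma 2 with $X=\emptyset$. ∎

**Proposition 4.** *If $K$ omits $\mathit{Sub}$ and one of $\underline\neg,\underline\land,\underline\forall$, then $H\cup\mathrm{Qiana}_K$ has a standard model.*

*Proof.* Appendix A constructs a fixed point of $\Gamma$. ∎

### 6.2 Models Made with an Automorphism

We use a standard consequence of the Erdős–Rado theorem (Tent and Ziegler 2012, Lemma 7.2.12). Let $\lambda=\beth_{(2^{\aleph_0})^+}$, and let $(a_i)_{i<\lambda}$ be a sequence in a structure for a countable language. Then some elementary extension contains an indiscernible sequence $(b_n)_{n\in\mathbb Z}$ each of whose finite increasing tuples has the type of an increasing tuple of the $a_i$.

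Apply this to $(V_{\lambda+\omega},\in,H)$ with Skolem functions, and to the limit ordinals $a_i=\omega\cdot(i+1)$. Let $N$ be the Skolem hull of the $b_n$. Each element of $N$ realizes a type realized in $V_{\lambda+\omega}$, so the natural numbers of $N$ are standard. The shift $b_n\mapsto b_{n-1}$ extends to an automorphism $j$ of $N$, which fixes all hereditarily finite sets.

Put $\alpha=b_0$, $D=V_\alpha^N$ and $D'=j(D)=V_{j(\alpha)}^N$. Call a set or function *internal* if it belongs to $N$. We will use three facts.

- The map $j$ is a bijection from $D$ onto $D'$.
- If $s$ is an internal relation or function on $D$, then $j$ is an isomorphism from $(D,s)$ to $(D',j(s))$. Moreover $j(s)\in D$, because $j(\alpha)+\omega\le\alpha$.
- If $H$ has an infinite model, it has an internal model with universe $D$, by the Löwenheim–Skolem theorem in $N$. We interpret its symbols in this way.

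A *node* is a finite sequence $\langle\ell;t_1,\dots,t_n\rangle\in D$, with *label* $\ell$ and *children* $t_i$. Symbols and tags in labels are coded by distinct numbers. Non-nodes have height $0$, and a node has height one more than the greatest height of its children (height $1$ if it has none). Heights are natural numbers of $N$, so they are standard and preserved by $j$.

In both constructions below we set

$$\underline x=\langle x\rangle,\qquad\underline\neg t=\langle\neg;t\rangle,\qquad s\mathbin{\underline\land}t=\langle\land;s,t\rangle,\qquad\underline\forall(u,t)=\langle\forall;u,t\rangle.$$

**Proposition 5.** *If $K$ omits only $\mathbb Q$, then $H\cup\mathrm{Qiana}_K$ has a standard model. Here $H$ may mention identity, provided it has an infinite model.*

*Proof.* The idea is that each quoted symbol carries its meaning in its label, so that $\mathbb T$ can be defined before the quoted symbols are.

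Work first in $N$. Define $\mathit{Sub}$ by Q5 and the conventions of Section 6.1, reading $\langle\mathrm{name};a\rangle$ for $\mathbb Q(a)$. It acts on all children of any node that is not a name, a quoted variable or a $\underline\forall$-node.

For $\sigma\in(D')^V$, let $\mathit{val}'(t,\sigma)$ be:

- $\sigma(x)$, if $t=\underline x$;
- $a$, if $t=\langle\mathrm{name};a\rangle$ with $a\in D'$;
- $g(\mathit{val}'(t_1,\sigma),\dots,\mathit{val}'(t_n,\sigma))$, if $t=\langle(f,g);t_1,\dots,t_n\rangle$ with $f$ a function symbol and $g:(D')^n\to D'$;
- $\emptyset$ otherwise.

For a predicate symbol $p$, let $\mathit{sat}'(\langle(p,R);t_1,\dots,t_n\rangle,\sigma)$ hold if the tuple of values of the $t_i$ is in $R$. Treat the connectives as in Section 6.1, with quantifiers ranging over $D'$, and make everything else false. Put $\mathbb T=\{t\in D:\mathit{sat}'(t,\sigma_0)\}$. Both $\mathbb T$ and $\mathit{Sub}$ are internal.

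Now work outside $N$. Put $\mathbb Q(a)=\langle\mathrm{name};j(a)\rangle$. By recursion on the number of underlines, interpret $\underline s$ for $s\neq\mathbb Q$ as

$$\underline s(t_1,\dots,t_n)=\langle(s,j(s^M));t_1,\dots,t_n\rangle,$$

where $s^M$ is the interpretation of $s$. Put $\underline{\mathbb Q}(t)=\langle(\mathbb Q,\emptyset);t\rangle$. The recursion can continue because each of these functions is internal. Only $\mathbb Q$ is external.

The constructors are injective, have distinct labels and increase height, so the model is standard. Axioms Q2, Q3 and Q5 hold by definition. Induction on height gives

$$\mathit{sat}'(t[x:=a],\sigma)\leftrightarrow\mathit{sat}'(t,\sigma[x\mapsto j(a)]).$$

Since $j$ maps $D$ onto $D'$, this yields Q4.

Finally, induction on quoted terms gives $\mathit{val}'(\tau,\sigma_0)=j(\tau^-)$. So $\mathbb T(\underline p(\tau_1,\dots,\tau_n))$ holds if and only if $(j(\tau_1^-),\dots,j(\tau_n^-))\in j(p^M)$, that is, if and only if $p(\tau_1^-,\dots,\tau_n^-)$. This is Q1, including the case $p=\mathbb T$. ∎

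**Proposition 6.** *If $K$ omits only $\mathit{Sub}$ and $\underline P$, then $H\cup\mathrm{Qiana}_K$ has a standard model.*

*Proof.* This time $j$ is applied by the atomic constructors. Put $\mathbb Q(a)=\langle\mathrm{name};a\rangle$ and $\underline f(\vec t\,)=\langle f;\vec t\,\rangle$.

A *set node* has a label $(p,R)$, with $p$ a predicate symbol and $R\subseteq(D')^V$. In $N$, let $\mathit{sat}''(t,\sigma)$ hold for such a node if $\sigma\in R$. Treat the connectives as in the previous proof, and make everything else false. Put $\mathbb T=\{t\in D:\mathit{sat}''(t,\sigma_0)\}$. Every quotable symbol now has an internal interpretation.

Outside $N$, define $\mathit{val}(t,\sigma)$ for $\sigma\in D^V$ as in Section 6.1, with default value $\emptyset$. For fixed $t$, it is a finite composition of internal functions. Hence

$$R(p,\vec t\,)=\{\sigma\in D^V:p(\mathit{val}(t_1,\sigma),\dots,\mathit{val}(t_n,\sigma))\}$$

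is internal. Put $\underline p(\vec t\,)=\langle(p,j(R(p,\vec t\,)));\vec t\,\rangle$. The model is standard, as before. Since $j$ fixes $\sigma_0$, axiom Q1 holds, and Q2 and Q3 are immediate.

Define $\mathit{Sub}$ externally by Q5 and the conventions of Section 6.1, with one exception. If $t$ is a set node and an object, then $t[x:=a]$ is $t$ with its relation $R$ replaced by

$$\{\sigma:\sigma[x\mapsto j(a)]\in R\}.$$

The substitution identity for $\mathit{val}$ in Lemma 2 still holds, as all set nodes have the default value. Applying $j$ to it shows that substitution changes the relation in a node $\underline p(\vec t\,)$ in this same way. Induction on height now gives $\mathit{sat}''(t[x:=a],\sigma)\leftrightarrow\mathit{sat}''(t,\sigma[x\mapsto j(a)])$, and hence Q4. ∎

## 7 Standard Models and Zermelo Set Theory

The cardinal used in Section 6.2 may look like an artifact of the method. The next theorem shows that something beyond $\mathsf Z$ is unavoidable.

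**Theorem 2.** *If $K$ is expressive, then every standard model of $\mathrm{Qiana}_K$ interprets a well-founded model of $\mathsf Z$. This implication is provable in $\mathsf Z$.*

The proof is in Appendix B. An expressive model interprets a copy of itself together with codes for all its definable sets. Any relation obtained by quantifying over these codes is again definable, so it has a code in a further copy. This removes the usual predicativity of definable sets. Standardness supplies the true notion of finiteness, which lets us collect all ranks below $\omega+\omega$ at once.

*Proof of Theorem 1.* Proposition 1 treats the paradoxical policies. Every other policy is included in one treated by Propositions 3–6.

An inexpressive policy is covered by Proposition 3 or 4. For $H=\emptyset$, their proofs use only finite trees over a countable set, recursion on such trees, and least fixed points of monotone operators on countable sets. They can therefore be carried out in $\mathsf Z$.

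If $K$ is expressive and $\mathsf Z$ proved that a standard model exists, then $\mathsf Z$ would prove its own consistency by Theorem 2. This contradicts Gödel's second incompleteness theorem. ∎

## 8 Examples and Discussion

**The whole truth.** In Proposition 5, we may let $\mathit{ist}(c,t)$ mean that $c=\mathit{says}(L)$ and $t\in\mathbb T$. This relation is internal, and Q6 follows from Q2–Q4. The quotable sentence

$$W:=\forall\varphi.\ \mathit{ist}(\mathit{says}(L),\varphi)\leftrightarrow\mathbb T(\varphi)$$

is then true, and Lemma 1 gives $\mathit{ist}(\mathit{says}(L),\mu W)$. Friar Laurence says exactly the truths, including the truth that he does so. The base theory may be Peano arithmetic. The obstruction of Montague (1963) does not arise, because diagonalization needs $\mathbb Q$ inside a quotation.

**Nested beliefs.** The two formulas of the introduction need $\mathbb T$, $\mathbb Q$ and $\underline P$. By Theorem 1, these can be made quotable together, along with $\underline F$ and any two of the three connectives. Adding the third connective or $\mathit{Sub}$ is contradictory.

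**Scope.** Corollary 1 does not cover theories that constrain $\mathit{ist}$, since they can postulate a liar directly. Theorem 2 concerns standard models of the unguarded axioms. It makes no claim about the strength of mere coherence.

## 9 Conclusion

Leaving truth unquoted is one of six maximal ways to keep Qiana coherent. All six admit models in which quotations are finite trees. For two of them, and already for the policy $\{\mathbb T,\mathit{Sub}\}$, the existence of such a model is a theorem of ZFC that Zermelo set theory cannot prove. We leave open how many iterations of the power set are needed.

## A Proof of Proposition 4

Let $K$ omit exactly $\mathit{Sub}$ and $c\in\{\underline\neg,\underline\land,\underline\forall\}$. We use the structure of Section 6.1. Call a tree *opaque* if its root is $c$.

### A.1 Profiles

A *prefix* is a string of negations and quantifiers $\forall x$ with $x\in V$. The *profile* of $R\subseteq D^V$ at $\sigma_0$ is the set of prefixes $\pi$ such that $\pi R$ holds at $\sigma_0$. There are finitely many profiles, since double negations and shadowed quantifiers can be deleted. The profile of a tree $t$ *under* $X$ is that of $\{\sigma:\mathit{sat}_X(t,\sigma)\}$.

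Profiles are preserved by pulling back along coordinatewise surjections that respect the distinguished assignment. So each profile is that of a relation on $B$ at the constant assignment $b_0$. We add one such relation per profile to the base signature. They can be forgotten at the end, when trees rooted in the extra constructors become objects.

Each profile now belongs, under every $X$, to some atomic tree $a$. It therefore belongs, under every $X$, to infinitely many opaque trees. According to $c$, we obtain these by repeatedly applying $\underline\neg\,\underline\neg(\cdot)$, $a\mathbin{\underline\land}(\cdot)$ or $\underline\forall(b_0,\cdot)$ to $a$.

Decompose a tree $t$ along the two connectives other than $c$, and call the resulting pieces *leaves*. Whether $t\in\Gamma(X)$ is then expressed by:

- a Boolean combination of leaves, if $c=\underline\forall$;
- a conjunction of universally quantified leaves, if $c=\underline\neg$, since $\forall$ distributes over $\land$;
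- a single leaf under a prefix, if $c=\underline\land$.

A *colouring* $\chi$ assigns a profile to each opaque tree. Define $\Gamma_\chi(X)$ by the same expressions, reading the values of prefixed opaque leaves from $\chi$. If $\chi$ gives every opaque tree its profile under $X$, then $\Gamma_\chi(X)=\Gamma(X)$.

### A.2 A Canonical Fixed Point

A permutation $h$ of the opaque trees extends to a permutation of $D$ that fixes $B$ and commutes with all constructors except $c$. This extension preserves every quotable symbol other than $\mathbb T$.

**Lemma 3.** *Each $\Gamma_\chi$ has a fixed point $X_\chi$ such that $h[X_\chi]=X_{\chi\circ h^{-1}}$ for all such $h$.*

*Proof.* The definition of $\Gamma_\chi$ never looks inside an opaque tree, so it commutes with $h$. The same holds for each of the following constructions.

**Case $c=\underline\forall$.** The tree $\mathit{val}(u,\sigma_0)$ is no larger than $u$, because $\mathit{Sub}$ is unquotable and base functions return objects. Thus membership of $t$ in $\Gamma_\chi(X)$ depends only on membership of smaller trees in $X$. There is a unique fixed point.

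**Case $c=\underline\neg$.** The operator $\Gamma_\chi$ is monotone. Take its least fixed point.

**Case $c=\underline\land$.** Evaluate $\Gamma_\chi$ on partial sets using strong Kleene logic, and take the least fixed point. It suffices to show that every tree receives a value. This is immediate unless its leaf has the form $\underline{\mathbb T}(u)$.

The *links* are $\mathbb Q,\underline\neg,\underline\forall,\underline{\mathbb T}$ and their iterated quotations. A *quoted link* is a symbol $\underline f$ with $f$ a link. To obtain the *spine* of a tree, start at the root and pass to the last argument for as long as the current symbol is a link. Record the links met, followed by $\bot$ if the walk stops at an object.

For words over the links and $\bot$, define

$$\varepsilon^-=\varepsilon,\qquad(\underline f\,w)^-=f\,w^-\ \text{ for quoted links }\underline f,\qquad(\mathbb Q\,w)^-=w,$$

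and $(s\,w)^-=\bot$ for any other letter $s$. If the spine of $u$ begins with $w$, then that of $\mathit{val}(u,\sigma)$ begins with $w^-$. Also $|w^-|\le|w|$. We can therefore define $v(w)\in\{0,1,?\}$ by

$$v(\varepsilon)={?},\qquad v(\underline\neg w)=1-v(w),\qquad v(\underline\forall w)=v(w),\qquad v(\underline{\mathbb T}w)=v(w^-),$$

and $v(s\,w)=0$ for any other letter $s$, where $1-{?}={?}$. By induction on length, words containing $\bot$ have $v\ne{?}$. Two further claims follow by induction on $|w|$.

*(i) If $v(w)\neq{?}$, every tree whose spine begins with $w$ receives the value $v(w)$.*

The initial letters $\underline\neg$ and $\underline\forall$ of $w$ give the prefix of the tree. If the next letter is not $\underline{\mathbb T}$, the leaf is false under all assignments. If it is $\underline{\mathbb T}$, the induction hypothesis gives the leaf the same value under all assignments. In both cases the quantifiers have no effect.

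*(ii) If $v(w)={?}$, there are words of links $w_0,w_1$ with $v(ww_i)=i$.*

For $w=\varepsilon$, take $\mathbb Q$ and $\underline\neg\mathbb Q$. The cases of $\underline\neg$ and $\underline\forall$ are immediate. For $w=\underline{\mathbb T}w'$, take the words $w_i$ given for $(w')^-$. As $(w')^-$ contains no $\bot$, either $w'$ consists of quoted links, or its first other letter is $\mathbb Q$. Use $\mathbb Qw_i$ in the first case and $w_i$ in the second.

We now prove totality by induction on the number of links in the spine. Let $t$ have prefix $\pi$ and leaf $\underline{\mathbb T}(u)$, and let $w$ be the spine of $u$.

Suppose first that $w$ consists of quoted links and that the walk stops at some $\underline x$ bound by $\pi$. Then the spine of $\mathit{val}(u,\sigma)$ is $w^-$ followed by the spine of $\sigma(x)$. If $v(w^-)\ne{?}$, claim (i) gives $t$ a value. Otherwise, by (i) and (ii), one choice of $\sigma(x)$ makes the leaf true and another makes it false, whatever the other variables are. The subformula beginning with the innermost $\forall x$ is therefore false under all assignments, and $t$ has a value.

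In every other case, consider an assignment $\sigma$ that agrees with $\sigma_0$ on the variables not bound by $\pi$. The spine of $\mathit{val}(u,\sigma)$ has no more links than $w$, hence fewer than the spine of $t$. By induction all these trees have values, and so does $t$. ∎

### A.3 Choosing the Colouring

Call a colouring *rich* if it takes each profile infinitely often. Let $t$ be opaque, and let $\chi,\chi'$ be rich colourings that agree on its opaque proper subtrees. Some permutation $h$ fixes those subtrees and satisfies $\chi'=\chi\circ h^{-1}$.

By Lemma 3, $h$ is an isomorphism between the reducts to quotable symbols in which $\mathbb T$ is $X_\chi$ and $X_{\chi'}$, respectively. It fixes $b_0$, the quoted variables and all proper subtrees of $t$. Whether a prefix belongs to the profile of $t$ is a first-order statement about these parameters. So $t$ has the same profile under $X_\chi$ and $X_{\chi'}$.

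Define $\chi$ by recursion on size. Let $\chi(t)$ be this common profile, for the rich colourings that extend the values already chosen on the proper subtrees of $t$. Such colourings exist, since only finitely many values are prescribed.

The resulting $\chi$ is rich, because each profile belongs to infinitely many opaque trees under every $X$. Hence $\chi$ gives each opaque tree its profile under $X_\chi$. It follows that

$$\Gamma(X_\chi)=\Gamma_\chi(X_\chi)=X_\chi,$$

and Lemma 2 applies. ∎

## B Proof of Theorem 2

Take a standard model with domain $D$. Let $A$ be its reduct to $\{\mathbb T,\mathit{Sub}\}$ if $\mathit{Sub}\in K$, and to $\{\mathbb T,\underline\neg,\underline\land,\underline\forall\}$ otherwise, with identity. All symbols of $A$ are quotable.

### B.1 The Model Interprets Its Definable Sets

Fix distinct $x,y,z\in V$. The operations $\underline\neg a$, $\underline\forall(\underline v,a)$ for $v\in V$, and

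$$\langle a,b\rangle:=\underline\forall(\underline z,a)\mathbin{\underline\land}b$$

are given by terms of $A$ with parameters. When $\mathit{Sub}\in K$, this follows from Q5. Choosing $v'\neq v$,

$$\underline\neg a=\mathit{Sub}(\underline\neg\,\underline y,\underline y,a),\qquad \underline\forall(\underline v,a)=\mathit{Sub}(\underline\forall(\underline v,\underline{v'}),\underline{v'},a),$$
$$\langle a,b\rangle=\mathit{Sub}\big(\mathit{Sub}(\underline y\mathbin{\underline\land}\underline z,\ \underline y,\ \underline\forall(\underline z,a)),\ \underline z,\ b\big).$$

By standardness, $\langle\cdot,\cdot\rangle$ is injective. We use it to code tuples and relations.

**Lemma 4.** *Every subset of $D$ definable in $A$ is defined by a quotable formula.*

*Proof.* We use the familiar reduction of variables by pairing (Tarski and Givant 1987). Unnest the atoms of the given formula, so that each has at most four variables. Suppose the result has $m$ variables.

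The relations "$b$ is entry $i$ of the $m$-tuple $a$" and "the $m$-tuples $a,a'$ agree outside entry $i$" are definable from the projections with three variables. By induction on subformulas, the set of coded $m$-tuples satisfying each subformula is definable with five variables. An atom needs the tuple and at most four entries, and a quantifier uses the agreement relation. Finally, project onto the entry of the free variable. ∎

**Lemma 5.** *There is a family $\mathcal F$ of subsets of $D$, containing all $A$-definable subsets, such that $A$ interprets the two-sorted structure $(A,\mathcal F,\in)$.*

*Proof.* For any $u\in D$, put

$$u^x=\underline\forall(\underline z,\underline\forall(\underline y,u)),\qquad u^y=\underline\forall(\underline z,\underline\forall(\underline x,u)).$$

For $v\in\{x,y\}$, put $[u]_v=\{a:\mathbb T(u^v[v:=a])\}$. By Lemmas 1 and 4, every definable set has the form $[u]_x$, and also the form $[u]_y$.

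By Q5, substitution for $x$ leaves $u^y$ unchanged. Hence Q2–Q5 and Lemma 1 give, for all $u,w\in D$ and every quotable $\varphi(x,y)$,

$$\mathbb T\big(\underline\forall(\underline v,\ u^v\mathbin{\underline\to}w^v)\big)\iff[u]_v\subseteq[w]_v,\tag{1}$$

$$\mathbb T\Big(\underline\forall\big(\underline x,\ u^x\mathbin{\underline\to}\underline\forall(\underline y,\ w^y\mathbin{\underline\to}\mu\varphi)\big)\Big)\iff\forall a\in[u]_x\ \forall b\in[w]_y.\ \varphi(a,b).\tag{2}$$

The left sides are $A$-definable in $u$ and $w$, with parameter $\mu\varphi$. Indeed, each implication has an antecedent beginning with $\underline\forall(\underline z,\cdot)$, so it can be written with $\underline\neg$ and the pairing function.

Let $\mathcal F=\{[u]_x:u\in D\}$. Both families of sets $[u]_v$ contain $\emptyset$ and all singletons. So (1) lets us define their singletons as the minimal nonempty members.

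Represent $a\in D$ by the elements $u$ with $[u]_x=\{a\}$. Equality and membership are then definable by (1). Equation (2) with $\varphi$ the formula $x=y$ matches the two representations of singletons. Applied to the graphs of the two projections, it defines pairing on the representatives. Finally, each basic relation or function of $A$ is coded by a member of $\mathcal F$, so it is definable on the representatives with a parameter. ∎

Call a structure *available* if $A$ interprets it. Anything interpretable in $(A,\mathcal F)$ is available. In particular:

> **(★)** If $G$ is available, so is $(G,\mathcal G,\in)$ for some family $\mathcal G$ of binary relations on $G$ that contains all those definable in $G$.

To see this, interpret $G$ in $A$, and take the members of $\mathcal F$ that code relations on its representatives and respect its equality.

**Lemma 6.** *Finiteness of members of $\mathcal F$, and comparison of their finite sizes, are definable in $(A,\mathcal F)$.*

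*Proof.* Let $P(a)=\{b:a=\underline\neg^{\,n}b\text{ for some }n\ge0\}$. By standardness this set is finite, so it is in $\mathcal F$. It is the least member of $\mathcal F$ that contains $a$, and contains $b$ whenever it contains $\underline\neg b$. The sizes of the sets $P(a)$ are unbounded, and all finite relations are coded in $\mathcal F$.

So a set is finite if and only if a member of $\mathcal F$ injects it into some $P(a)$. Finite sizes are compared by injections in the same way. ∎

### B.2 A Universal Graph

We represent sets by well-founded graphs up to bisimulation, as is customary. A *ranked graph* is a set with a child relation and a prewellordering of length at most $\omega+\omega$, in which children lie strictly below their parents. Each node $a$ has a *position* below $\omega+\omega$ and a *collapse*

$$\|a\|=\{\|b\|:b\text{ is a child of }a\}.$$

**Lemma 7.** *There is an available ranked graph $U$ such that every node of every available ranked graph has the same position and collapse as some node of $U$.*

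*Proof.* In a linear preorder, a node has position $n$ if there are exactly $n$ classes below it. It has position $\omega+n$ if it has no finite position and exactly $n$ classes below it have no finite position. The preorder is a prewellordering of length at most $\omega+\omega$ precisely when each node falls under one of these descriptions.

We can count classes using finite sets of representatives. By Lemma 6, $(A,\mathcal F)$ can therefore express that a triple from $\mathcal F$ is a ranked graph, and can compare positions across such graphs. Let $U$ be the disjoint union of all these graphs, preordered by position. It is interpretable in $(A,\mathcal F)$, hence available.

An available ranked graph pulls back to a definable graph on coded tuples of $A$, with the same positions and collapses. This graph is one of the components of $U$. ∎

Write $a\sim b$ if $\|a\|=\|b\|$.

**Lemma 8.** *The structure $(U,\sim)$ is available.*

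*Proof.* Let $\sim_\beta$ be the restriction of $\sim$ to positions below $\beta$. It is a bisimulation, and every bisimulation is contained in $\sim$ by well-foundedness. Moreover, $\sim_{\beta+1}$ is definable from $\sim_\beta$ by matching children.

Thus each $\sim_n$ is definable in $U$. Apply (★) to $U$. The union of all bisimulations in $\mathcal G$, restricted to finite positions, is $\sim_\omega$. So $(U,\sim_\omega)$ is available.

Each $\sim_{\omega+n}$ is definable in $(U,\sim_\omega)$. Apply (★) to this structure. The union of all bisimulations in the new family is $\sim$. ∎

### B.3 The Axioms of Zermelo Set Theory

Let $S_\beta$ be the set of collapses of nodes of $U$ at positions below $\beta$, and let $S=\bigcup_{\beta<\omega+\omega}S_\beta$. Each $S_\beta$ is transitive. By Lemma 8, $(S,\in)$ is available.

**Lemma 9.** *Let $\beta<\omega+\omega$ and $Y\subseteq S_\beta$. If $\{a:\|a\|\in Y\}$ is definable in $(U,\sim)$, then $Y\in S_{\beta+1}$.*

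*Proof.* Keep the nodes of $U$ at positions below $\beta$. Add a top node whose children are those with collapse in $Y$. This ranked graph is interpretable in $(U,\sim)$, hence available. Its top node has collapse $Y$ and position at most $\beta$. Apply Lemma 7. ∎

Extensionality and Foundation hold in $S$ because it is transitive. Pairing, Union and full Separation follow from Lemma 9, since every set definable in $(S,\in)$ is definable in $(U,\sim)$.

For Power Set, let $p\in S_\beta$. Every subset of $p$ that belongs to $S$ is a definable subset of $S_\beta$, so it lies in $S_{\beta+1}$. The set of all such subsets is definable, so it lies in $S_{\beta+2}$.

For Infinity, take the finite members of $\mathcal F$, preordered by size, with each a child of all larger ones. Add a top node with all of them as children. This ranked graph is available by Lemma 6, and its top node collapses to $\omega$.

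Hence $(S,\in)\models\mathsf Z$.

To carry out the argument in $\mathsf Z$, represent positions by elements of $2\times\omega$, and replace collapses by classes under the largest bisimulation. Two nodes in different graphs are compared in the disjoint union of those graphs. Each structure used is then obtained by Separation from finitely many power sets over $D\cup\omega$, and Replacement is not needed. ∎
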